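\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{CC}{Corollary}
\newtheorem{TT}{Theorem}
\newtheorem{LL}{Lemma}
\newtheorem{DD}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zero}{\overline{0}}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf Merging Faces and Vertex Operations\\[3mm]
of Master Corner Polyhedra}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{5mm}
{\small\noindent
Shlyk found two operations that carry a vertex of a master corner polyhedron $P(G,g_0)$ to adjacent vertices,
and used them to generate all vertices from a basis of support vertices.
We show that the points obtained by adding up elements of a vertex in all possible ways span a face, whose shape does not depend on $G$.
This gives an adjacent vertex for every new nonzero subsum.
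It also leads to a complete classification of the linear operations that preserve vertices in all groups,
and to the smallest basis such operations allow.
In a cyclic group of order $D$, one vertex can replace $D^{(1/2-o(1))\log_2D}$ non-equivalent support vertices.
For every group of order $D$ and every $g_0\neq\zero$, the new basis has $D^{\Theta(\log D)}$ elements,
and the logarithms of the numbers of vertices and of support vertices are asymptotically equal.}

\section{Introduction}

Corner polyhedra were introduced by R.~Gomory \cite{Gom69} as relaxations of integer linear programs.
Let $G$ be a finite Abelian group of order $D\geq2$, let $G^+=G\setminus\{\zero\}$, and let $g_0\in G$.
By a \emph{solution} we mean a nonzero, non-negative integer vector $x=(x(g),\,g\in G^+)$ with
$$
\sigma(x):=\sum_{g\in G^+}x(g)g=g_0.
$$
The master corner polyhedron $P(G,g_0)$ is the convex hull of the solutions.
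The other corner polyhedra on $G$ with this right-hand side are its faces, obtained by setting some variables to zero.

The main theorem of V.~Shlyk \cite[Theorem 3]{Shl11} concerns the operations
\begin{align*}
\mu_{h,f}(t)&=t+t(h)(e_{h+f}-e_h-e_f), && h\neq f,\quad 0<t(h)\leq t(f),\\
\mu_h(t)&=t-t(h)e_h+e_{t(h)h}, && t(h)>1,
\end{align*}
where $e_g$ is a unit vector and the new element, $h+f$ or $t(h)h$, is nonzero.
It says that both take a vertex $t$ to an adjacent vertex.
The vertices that cannot be obtained from other vertices in this way are called \emph{support} vertices, and they generate all the rest.
Shlyk asked how many there are, and expressed the belief that further operations would be unlikely to give a smaller basis.

The same two operations act on the polytope $P_N$ of partitions of an integer $N$ \cite{Shl14}.
The recent paper \cite{Shl26} proves that $P_N$ has $\exp(O(\ln^2N))$ vertices and lists the growth of the number of its support vertices as open.
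Edges of corner polyhedra have also been related to Gr\"obner bases \cite{SWZ95}, and their number has been bounded in fixed dimension \cite{Chi26}.

Here we replace the two operations by a complete family.
Section~2 attaches to each vertex a face that contains everything obtainable from it by merging elements.
Section~3 finds the edges of this face at the given vertex; Shlyk's theorem is a special case.
The main result is in Section~4: apart from a trivial family, the linear operations that preserve vertices in all groups
correspond exactly to the vertices of these faces.
Section~5 describes the resulting optimal basis, shows how many support vertices it can dispense with, and estimates the sizes of both bases.
Section~6 states what remains open.

We use two standard facts. First, $P(G,g_0)$ is a polyhedron whose recession cone is the non-negative orthant \cite{Gom69}.
Hence each vertex is the unique minimizer of a linear function with positive coefficients.
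Second, a convex representation of a non-negative vector by non-negative vectors involves no coordinates outside its support.
To prove that a solution is a vertex, we may therefore disregard all solutions that use other coordinates.

For a non-negative integer vector $x$ we write
$$
G_x=\{g\mid x(g)>0\},\qquad |x|=\sum_g x(g),\qquad W(x)=\prod_g(x(g)+1).
$$
The sets of vertices and of support vertices are $V(G,g_0)$ and $S(G,g_0)$.
The cyclic group of order $D$ is $\Z_D$, the group of automorphisms of $G$ fixing $g_0$ is $Aut_{g_0}(G)$, and $\log$ means $\log_2$.

\section{Merging faces}

Fix a vertex $t$ of $P(G,g_0)$. Let $B(t)$ be the set of nonzero integer vectors $u$ with $0\leq u\leq t$;
if $g_0=\zero$, we exclude $u=t$. In both cases $B(t)$ contains $e_g$ for all $g\in G_t$.
We start with Gomory's irreducibility property, in a form that covers $g_0=\zero$.

\begin{LL}\label{irr}
The map $\sigma$ is injective on $B(t)\cup\{0\}$.
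In particular, if $g_0\neq\zero$, then $W(t)\leq D$ and $|G_t|\leq\log D$.
\end{LL}

\begin{pf}
If two distinct members $u,u'$ had the same image, $t$ would be the midpoint of the distinct solutions $t-u+u'$ and $t-u'+u$.
\end{pf}

\begin{DD}
A partition of $t$ is a non-negative integer vector $y=(y(u),\,u\in B(t))$ with $\sum_u y(u)u=t$.
Its parts are the vectors $u$, taken $y(u)$ times each. The solution
$$
\iota(y)=\sum_{u\in B(t)}y(u)\,e_{\sigma(u)}
$$
is called a merge of $t$. The convex hull of the partitions of $t$ is denoted by $Q(t)$.
\end{DD}

If $t$ is viewed as a multiset, a merge is obtained by dividing it into blocks and replacing each block by its sum.
The polytope $Q(t)$ depends only on the list of nonzero components of $t$ and on whether $g_0=\zero$.

\begin{TT}\label{face}
For every vertex $t$, the linear extension of $\iota$ maps $Q(t)$ isomorphically onto a face $F(t)$ of $P(G,g_0)$.
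Thus a merge $\iota(y)$ is a vertex of $P(G,g_0)$ if and only if $y$ is a vertex of $Q(t)$,
and two such vertices are adjacent in $P(G,g_0)$ if and only if their partitions are adjacent in $Q(t)$.
\end{TT}

\begin{pf}
By Lemma~\ref{irr}, the elements $\sigma(u)$, $u\in B(t)$, are distinct and nonzero, so $\iota$ only renames coordinates.
Let $t$ be the unique minimizer of $\pi\cdot x$ over $P(G,g_0)$, where $\pi>0$. Put
$$
\pi'(\sigma(u))=\pi\cdot u\quad(u\in B(t)),\qquad \pi'(h)=\pi\cdot t+1\quad\text{for all other }h\in G^+.
$$
Every merge $x$ of $t$ satisfies $\pi'\cdot x=\pi\cdot t$.

Conversely, let $x$ be a solution with $\pi'\cdot x\leq\pi\cdot t$. Then $G_x\subseteq\sigma(B(t))$.
The vector $z=\sum_{u\in B(t)}x(\sigma(u))\,u$ is a solution, and $\pi\cdot z=\pi'\cdot x\leq\pi\cdot t$.
Hence $z=t$, which means that $x$ is a merge of $t$.

So the solutions minimizing $\pi'$ are exactly the merges of $t$, and their convex hull is a face.
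\end{pf}

The choice of $\pi'$ is modelled on the additivity of facet coefficients at a vertex, proved in \cite[Theorem 2]{Shl11}.

\vspace{2mm}\noindent{\bf Example 1.}
For the vertex $t=Ne_1$ of $P(\Z_{N+1},N)$, the face $F(t)$ is the partition polytope $P_N$.
This case is the classical embedding of the master knapsack polytope in the cyclic group polyhedron, see \cite{AEGJ03}.
For an arbitrary vertex $t$, a partition whose distinct parts are linearly independent is the only partition with those parts.
It is therefore a vertex of $Q(t)$, and its merge is a vertex of $P(G,g_0)$.

\section{Adjacency}

We now determine the edges of $F(t)$ at $t$.

\medskip\noindent
\textbf{Operation} $\mu_u$. Let $t$ be a vertex and let $u\in B(t)$, $|u|\geq2$. Put
$$
k_u=\min_{g\in G_u}\left\lfloor\frac{t(g)}{u(g)}\right\rfloor,\qquad d_u=e_{\sigma(u)}-u,\qquad \mu_u(t)=t+k_ud_u.
$$
The choices $u=e_h+e_f$ and $u=t(h)e_h$ give $\mu_{h,f}$ and $\mu_h$.

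\begin{TT}\label{adj}
Let $t$ be a vertex of $P(G,g_0)$ and let $u\in B(t)$, $|u|\geq2$. Then
\begin{itemize}
\item[{\rm(i)}] $\mu_u(t)$ is a vertex adjacent to $t$;
\item[{\rm(ii)}] it is the only vertex $s$ of $P(G,g_0)$ that is adjacent to $t$ and has $s(\sigma(u))>0$;
\item[{\rm(iii)}] as $u$ varies, the vertices $\mu_u(t)$ are distinct and exhaust the neighbors of $t$ in $F(t)$.
\end{itemize}
\end{TT}

\begin{pf}
The partitions that use only $u$ and unit vectors span a face of $Q(t)$.
Their merges are the points $t+jd_u$, $0\leq j\leq k_u$, and $k_u\geq1$.
By Theorem~\ref{face}, the segment $[t,\mu_u(t)]$ is an edge, which proves (i).

Let $s$ be as in (ii). Both $t+d_u$ and $s-d_u$ are solutions, and their midpoint lies on the edge $[t,s]$.
Hence $t+d_u$ lies on this edge. The edges $[t,s]$ and $[t,\mu_u(t)]$ share two points, so they coincide.

By Lemma~\ref{irr}, $\sigma(u)$ is the unique element outside $G_t$ that occurs in $\mu_u(t)$, and it determines $u$.
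Finally, a merge other than $t$ comes from a partition having a part $u$ with $|u|\geq2$, so (iii) follows from (ii).
\end{pf}

For $g_0\neq\zero$ this gives exactly $W(t)-|G_t|-1$ neighbors.
For instance, it gives $N-1$ neighbors of $Ne_1$, whereas $\mu_{h,f}$ and $\mu_h$, even applied repeatedly, reach only $e_N$.
We also obtain large complete subgraphs. Those built from chains of operations in \cite[Theorem 6]{Shl11} have at most $|t|$ vertices.

\begin{CC}
If $g_0\neq\zero$, every vertex $t$ lies on a face that is a simplex with at least $\lfloor W(t)/2\rfloor$ vertices.
\end{CC}

\begin{pf}
Order $G_t$ arbitrarily. By the symmetry $u\mapsto t-u$, exactly $\lfloor W(t)/2\rfloor$ vectors $u\in B(t)$ exceed $t/2$ lexicographically.
Their first coordinates are positive, so at most one is a unit vector. Let $U$ consist of those that are not unit vectors.
No partition has two parts in $U$, since their sum would exceed $t$ lexicographically.
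The partitions using only members of $U$ and unit vectors thus give a face spanned by $t$ and the points $t+d_u$, $u\in U$.
It is a simplex because the vectors $d_u$ are linearly independent.
\end{pf}

\section{Vertex-preserving operations}

One could try to construct vertices by subtracting or splitting elements as well as by adding them.
In this section we show that this gives essentially nothing beyond Theorem~\ref{face}.

\begin{DD}
A linear operation is a list $v_1,\ldots,v_p$ of nonzero vectors of $\Z^r$, with repetitions allowed,
whose sum $m$ is non-negative and nonzero.

An input in $G$ is a tuple $\gamma=(g_1,\ldots,g_r)\in G^r$ such that $g_0=m\cdot\gamma$ is nonzero,
the elements $g_i$ with $m(i)>0$ are distinct and nonzero, and $t=\sum_i m(i)e_{g_i}$ is a vertex of $P(G,g_0)$.
The output is the solution $\sum_{j=1}^p e_{v_j\cdot\gamma}$. Here $e_{\zero}=0$.

The operation is valid in $G$ if every input in $G$ has a vertex as its output.
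\end{DD}

The vectors $v_j$ may have negative entries, the elements $v_j\cdot\gamma$ may coincide or vanish,
and the elements $g_i$ with $m(i)=0$ are free parameters.

Operations with $p\leq2$ are always valid, for a trivial reason: when $g_0\neq\zero$, every solution $s$ with $|s|\leq2$ is a vertex.
Indeed, it is the unique minimizer of $|x|$ among the solutions with support in $G_s$.

Let $Q(m)$ be the convex hull of the multiplicity vectors of all partitions of $m$ into nonzero, non-negative integer vectors.
For every input it is a copy of $Q(t)$.

\begin{TT}\label{class}
For a linear operation with $p\geq3$, the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] it is valid in every finite Abelian group;
\item[{\rm(ii)}] it is valid in every finite cyclic group;
\item[{\rm(iii)}] all $v_j$ are non-negative, and the partition $m=v_1+\cdots+v_p$ is a vertex of $Q(m)$.
\end{itemize}
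The output of such an operation is adjacent to $t$ if and only if the operation is some $\mu_u$.
\end{TT}

The proof uses groups in which the input satisfies, in effect, only one prescribed relation.

\begin{LL}\label{test}
Let $E\subset\Z^r$ be finite. Let $w\in\Z^r$ either be zero or satisfy $w(i)>m(i)$ for some $i$.
Then there is an input $\gamma$ in a finite cyclic group such that $w\cdot\gamma=\zero$ and
$x\cdot\gamma\neq\zero$ for all $x\in E\setminus\Z w$.
\end{LL}

\begin{pf}
Choose $\pi\in\mathbb{R}^r$ with positive entries, such that $\pi\cdot w>0$ if $w\neq0$.
Add to $E$ the finitely many vectors $x-m$ with $x\geq0$ integer and $\pi\cdot x\leq\pi\cdot m$.

Write $\Z^r/\Z w\cong\Z^q\oplus\Z_d$ with $d\geq1$, and reduce the $q$ free coordinates modulo distinct primes greater than $d$.
The resulting group $G$ is cyclic. If the primes are large enough, no member of $E\setminus\Z w$ maps to zero.
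Let $g_1,\ldots,g_r$ be the images of the unit vectors.

We claim that $m$ is the only integer $x\geq0$ with $x\cdot\gamma=m\cdot\gamma$ and $\pi\cdot x\leq\pi\cdot m$.
Any such $x$ equals $m+\lambda w$ with $\lambda\in\Z$.
If $w\neq0$, then $x(i)\geq0$ gives $\lambda\geq0$, and $\pi\cdot w>0$ gives $\lambda\leq0$. The claim follows.

Applied to $x=0$, the claim shows that $m\cdot\gamma\neq\zero$.
The elements $g_j$ with $m(j)>0$ are nonzero, since a zero element could be deleted from $m$.
They are distinct, since one of two equal elements could be replaced by the other without increasing $\pi\cdot x$.
The claim now says that $t$ is the unique minimizer of $\pi$ among the solutions with support in $G_t$, so $t$ is a vertex.
\end{pf}

\noindent{\bf Proof of Theorem~\ref{class}.}
Theorem~\ref{face} shows that (iii) implies (i), and (i) clearly implies (ii).

Assume (ii), and suppose that some $v_j$ has a negative $i$-th entry.
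Put $J^-=\{j\mid v_j(i)<0\}$, let $J^+$ be its complement, and set
$$
w=\sum_{j\in J^+}v_j-\sum_{j\in J^-}v_j.
$$
Then $w(i)=\sum_j|v_j(i)|>m(i)$.
Take the input given by Lemma~\ref{test} for the set $E$ of all $v_j$ and all $v_j-v_{j'}$.

As $m(i)\geq0$, at least two of the numbers $v_j(i)$ are nonzero.
So $|v_j(i)|<w(i)$ for every $j$, whence $v_j\notin\Z w$ and $v_j\cdot\gamma\neq\zero$.
Write the output as $s^++s^-$, where $s^\pm=\sum_{j\in J^\pm}e_{v_j\cdot\gamma}$.
Since $w\cdot\gamma=\zero$, we have $\sigma(s^+)=\sigma(s^-)$.
The output is therefore the midpoint of the solutions $2s^+$ and $2s^-$, and validity forces $s^+=s^-$.

It follows that $|J^-|=|J^+|=p/2$, so $|J^-|\geq2$.
It also follows that $v_j\cdot\gamma=v_{j'}\cdot\gamma$, and hence $v_j-v_{j'}\in\Z w$, for some $j\in J^+$ and $j'\in J^-$.
But $J^-$ contains an index other than $j'$, so
$$
0<v_j(i)-v_{j'}(i)=|v_j(i)|+|v_{j'}(i)|<w(i),
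$$
a contradiction.

Thus all $v_j$ are non-negative. Lemma~\ref{test} with $w=0$ provides an input in a cyclic group.
Its output is both a vertex and the merge defined by $v_1,\ldots,v_p$, so Theorem~\ref{face} gives (iii).
The last assertion follows from Theorem~\ref{adj}. \hfill$\square$

\vspace{2mm}\noindent{\bf Example 2.}
Some of these operations are not compositions of the $\mu_u$. Take $t=10e_1$ in $P(\Z_{11},10)$.
There are only two partitions of $10$ into twos and threes, so $s=2e_2+2e_3$ is a vertex of $F(t)$.
In a chain of operations $\mu_u$ from $t$ to $s$, the last step would create both twos, or both threes, from the same $u$.
It would therefore start from $4e_1+2e_3$, $2e_1+4e_2$ or $6e_1+2e_2$.
By Lemma~\ref{irr}, none of these is a vertex.

\section{Bases}

Throughout this section $g_0\neq\zero$, $n=\log D$ and $L=\log n$.
Asymptotic statements refer to $D\to\infty$ and are uniform in $G$ and $g_0$.

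\subsection{Primary vertices}

\begin{DD}
A vertex is primary if it is not a merge of any other vertex. The set of primary vertices is $R(G,g_0)$.
\end{DD}

Clearly $R(G,g_0)$ is contained in $S(G,g_0)$ and is invariant under $Aut_{g_0}(G)$.
Up to the trivial vertices with $|s|\leq2$, it is the best possible basis.

\begin{CC}\label{basis}
Every vertex is a merge of a primary vertex, and results from it by one linear operation valid in all groups.
Conversely, suppose that a set of vertices generates $V(G,g_0)$ under $Aut_{g_0}(G)$ and the linear operations valid in all cyclic groups.
Then it meets the orbit of every primary vertex $s$ with $|s|\geq3$.
\end{CC}

\begin{pf}
A merge of a merge is a merge, and a proper merge decreases $|x|$.
Since $V(G,g_0)$ is finite, every vertex is a merge of a primary one. The corresponding operation is valid by Theorem~\ref{face}.

Now let a primary vertex $s$ with $|s|\geq3$ be the output of one of the allowed operations at a vertex $t$.
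Then $p\geq3$, so $s$ is a merge of $t$ by Theorem~\ref{class}, and $s=t$. The orbit of $s$ thus cannot be entered from outside.
\end{pf}

\noindent{\bf Example 3.}
The Appendix of \cite{Shl11} lists the 32 vertices of $P(\Z_{11},10)$ and marks 19 of them as support vertices, no two equivalent.
Only five are primary:
$$
10e_1,\qquad 9e_6,\qquad 8e_4,\qquad 7e_3,\qquad 6e_9.
$$
Seven of the other fourteen are merges of $10e_1$.
The vertices $4e_6+e_8$, $e_6+e_7+e_8$, $3e_7$ are merges of $9e_6$.
The vertices $3e_4+e_9$, $e_4+e_8+e_9$, $4e_8$ are merges of $8e_4$, and $e_3+2e_9$ is a merge of $7e_3$.
The five displayed vertices are the only ones with $|t|\geq6$, and none is a merge of another because none of $6,\ldots,10$ divides another.

\medskip
The saving grows faster than any power of $D$.
The partitions used to show this are variants of the non-squashing partitions of \cite{SS05}.

\begin{TT}\label{save}
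Let $N=D-1$. Repeated application of the operations $\mu_u$ to the single vertex $Ne_1$ produces at least
$2^{n^2/2-O(nL)}$ support vertices of $P(\Z_D,N)$, no two of which are equivalent under $Aut_N(\Z_D)$.
\end{TT}

\begin{pf}
The group $Aut_N(\Z_D)$ is trivial, so only the count needs proof.
Consecutive ratios in the list $64,72,81,96,108,128$ are at most $32/27$.
Hence, for large $D$, there are integers $\alpha\geq1$ and $0\leq\alpha'\leq4$ with
$$
\tfrac34D<2^\alpha3^{\alpha'}\leq\tfrac89D.
$$
Let $k=\alpha+\alpha'=n-O(1)$. Choose $m_1,\ldots,m_k\in\{1,2\}$ with $m_k=1$ such that the products
$W_j=\prod_{i\leq j}(m_i+1)$ end with $W_k=2^\alpha3^{\alpha'}$.

Put $c_1=0$, take any integers $0\leq c_j\leq2^j/(16k)$ for $1<j<k$, and define the integer
$$
c_k=D-W_k-\sum_{j<k}m_jc_jW_k/W_j.
$$
Since $W_j\geq2^j$, the sum is at most $W_k/8$, so $c_k\geq0$. Starting from $N_0=0$, set
$$
a_j=N_{j-1}+1+c_j,\qquad N_j=N_{j-1}+m_ja_j.
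$$
Then $1=a_1<\cdots<a_k$ and $N_j+1=(m_j+1)(N_{j-1}+1)+m_jc_j$.
Solving this recurrence gives $N_k+1=W_k+\sum_{j\leq k}m_jc_jW_k/W_j=D$.

Let $t_j=N_je_1+\sum_{i>j}m_ie_{a_i}$, so that $t_k=Ne_1$.
For $j\geq2$ we have $\lfloor N_j/a_j\rfloor=m_j$, and therefore $t_{j-1}=\mu_{a_je_1}(t_j)$.
We arrive at the vertex $s=t_1=\sum_jm_je_{a_j}$, with $W(s)=W_k>\frac34D$.
Different choices of the $c_j$ give different vertices, and the number of choices is at least
$$
\prod_{j=2}^{k-1}\frac{2^j}{16k}=2^{n^2/2-O(nL)}.
$$

It remains to check that $s$ is a support vertex. Suppose that $s=\mu_h(t)$ or $s=\mu_{h,f}(t)$ for a vertex $t$.
By Lemma~\ref{irr}, the new element is not in $G_t$.
In the first case $W(t)/W(s)=(t(h)+1)/2\geq3/2$.
In the second, $W(t)/W(s)=(t(f)+1)/(s(f)+1)\geq4/3$, because $t(f)>s(f)$ and $s(f)\leq2$.
In both cases $W(t)>D$, contrary to Lemma~\ref{irr}.
\end{pf}

\subsection{The number of primary vertices}

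We show next that a large basis is nevertheless unavoidable.
We shall often use the fact that at most $D^{2q}$ non-negative integer vectors on $G^+$ have at most $q$ nonzero components, all smaller than $D$.

Call $g$ \emph{heavy} for a vertex $t$ if $t(g)>n$. By Lemma~\ref{irr}, there are at most $n/L$ heavy elements. Put
$$
\beta(t)=\sum_{g\text{ heavy}}\log\frac{t(g)}{n},\qquad T_k(x)=\prod_{g\in G_x}\binom{x(g)+k}{k}.
$$
Thus $T_k(x)$ counts the $k$-tuples of non-negative integer vectors whose sum is at most $x$.

\begin{LL}\label{tuples}
For every vertex $t$ and every positive integer $k\leq n$, we have $\log T_k(t)\leq k\beta(t)+O(n^2/L)$.
\end{LL}

\begin{pf}
A component $m\leq\sqrt n$ contributes a factor of at most $(n+1)^{\sqrt n}$, and there are at most $n$ such components.
At most $2n/L$ components exceed $\sqrt n$. Each contributes at most $2^{2n}$ if $m\leq n$,
and at most $(2m)^k/k!\leq(m/n)^k\exp(2n)$ if $m>n$.
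\end{pf}

Call a tuple $(h_1,\ldots,h_k)$ in an Abelian group \emph{good} if $x=(1,\ldots,1)$ is the only non-negative integer vector with
$|x|\leq k$ and $\sum x_jh_j=\sum h_j$. The entries of a good tuple are distinct and nonzero.
The next count is the first-moment argument familiar from random subset sum problems, cf.\ \cite{Fri86}.

\begin{LL}\label{good}
If $X$ is a finite subset of an Abelian group and $|X|\geq2\cdot4^k$, then at least half of the tuples in $X^k$ are good.
\end{LL}

\begin{pf}
There are fewer than $4^k$ vectors $x\neq(1,\ldots,1)$ to consider, and each has a zero entry $x_j$.
The equation then determines $h_j$ from the other entries, so it holds for at most $|X|^{k-1}$ tuples.
\end{pf}

\begin{TT}\label{primary}
There is an absolute constant $c>0$ such that, for every Abelian group $G$ of sufficiently large order and every $g_0\neq\zero$,
$$
2^{cn^2}\leq|R(G,g_0)|\leq|S(G,g_0)|\leq|V(G,g_0)|\leq2^{2n^2}.
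$$
\end{TT}

\begin{pf}
The upper bound follows from Lemma~\ref{irr}. For the lower bound, put $k=\lfloor n/7\rfloor$.
We count $k$-tuples of distinct elements that occur together in a vertex.
The merges of one vertex $t$ account for at most $T_k(t)$ such tuples. Write $dG=\{dg\mid g\in G\}$.

\smallskip\noindent\emph{Case 1: $|dG|\leq D^{1/3}$ for some $1\leq d\leq k$.}
Every element of $G$ has order at most $nD^{1/3}$.
Let $K$ be the kernel of a character that is nontrivial at $g_0$.
Then $g_0\notin K$ and $G/K$ is cyclic, so $|K|\geq D^{2/3}/n$.
By Lemma~\ref{good}, at least $|K|^k/2$ tuples $(h_1,\ldots,h_k)\in K^k$ are good.

For such a tuple let $h_0=g_0-h_1-\cdots-h_k\notin K$ and $s=e_{h_0}+\cdots+e_{h_k}$.
Every solution $x$ with support in $G_s$ has $x(h_0)\geq1$, and $s$ is the unique minimizer of $|x|$ among those with $x(h_0)=1$.
So $s$ is a vertex.

For any vertex $t$, at least $2^{\beta(t)}$ integer vectors $u\geq0$ satisfy $du\leq t$.
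The sums $\sigma(du)$ are distinct elements of $dG$, so $\beta(t)\leq n/3$.
Corollary~\ref{basis} and Lemma~\ref{tuples} now give
$$
|R(G,g_0)|\geq\tfrac12|K|^k\,2^{-kn/3-O(n^2/L)}\geq2^{(1/21-o(1))n^2}.
$$

\smallskip\noindent\emph{Case 2: $|dG|>D^{1/3}$ for all $1\leq d\leq k$.}
Choose $(h_1,\ldots,h_k)$ uniformly among the $D^{k-1}$ tuples with sum $g_0$. Any $k-1$ entries are independent and uniform.
Let $x\geq0$ be an integer vector with $|x|\leq k$, different from $0$ and $(1,\ldots,1)$.
It has a zero entry, so $\sum x_jh_j$ is uniform on $dG$, where $d\leq k$ is the greatest common divisor of its entries.
Hence the tuple fails to be good with probability at most $4^kD^{-1/3}=o(1)$.
If it is good, then $\sum_je_{h_j}$ is a vertex.

Put $l=\lfloor k/2\rfloor$ and $M=2^{32}$.
Call a nonzero integer vector $w\geq0$ on $G^+$ \emph{thick} if $W(w)\leq D$ and all its nonzero components are at least $M$.
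For a thick $w$,
$$
\frac{T_l(w)}{D^l}\leq\prod_{g\in G_w}\prod_{j=1}^l\frac{w(g)+j}{j\,(w(g)+1)}\leq\theta^{|G_w|},
\qquad \theta=\binom{M+l}{l}(M+1)^{-l},
$$
since each factor is non-increasing in $w(g)$. Here $\theta\leq(l+1)^M2^{-32l}=D^{-16/7+o(1)}$.
Consider the event that some $l$ entries of the tuple are $\sigma(u_1),\ldots,\sigma(u_l)$,
where the $u_i\geq0$ are integer vectors whose sum is at most a thick vector. Its probability is at most
$$
2^k\sum_{q\geq1}(D^2\theta)^q\leq D^{-1/7+o(1)}.
$$
So at least $D^{k-1}/2$ tuples are good and avoid this event.

Take such a tuple, and a primary vertex $t=u_1+\cdots+u_k$ with $u_j\in B(t)$ and $\sigma(u_j)=h_j$.
Write $t=t'+t''$, where $t'$ keeps the components smaller than $M$.
Then $t''$ is zero or thick, so fewer than $l$ of the $u_j$ have support in $G_{t''}$.
Hence $|t'|>k/2$ and $|G_{t'}|\geq k/(2M)$. For $n\geq M$ this yields
$$
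\beta(t)\leq\log W(t'')\leq n-k/(2M).
$$
By Lemma~\ref{tuples}, the number of primary vertices needed to account for all these tuples is at least
$$
\tfrac12D^{k-1}\,2^{-kn+k^2/(2M)-O(n^2/L)}=2^{k^2/(2M)-o(n^2)}.
$$
The two cases together prove the lower bound.
\end{pf}

A cyclic group has fewer than $D$ automorphisms. For cyclic $G$, the numbers of orbits of primary vertices and of support vertices
are therefore also $2^{\Theta(n^2)}$.

\subsection{The number of support vertices}

For support vertices a sharper comparison holds. Its proof uses Theorem~\ref{face} to show that
a vertex with very many descendants under $\mu_{h,f}$ and $\mu_h$ gives rise to far more vertices still.

\begin{TT}\label{support}
For every $G$ and every $g_0\neq\zero$,
$$
|S(G,g_0)|\geq|V(G,g_0)|\cdot2^{-O(n^2/\sqrt L)}.
$$
Consequently $\log|S(G,g_0)|\sim\log|V(G,g_0)|$.
\end{TT}

\begin{pf}
Write $V=V(G,g_0)$. A \emph{descendant} of a vertex $t$ is a vertex obtained from it by zero or more operations $\mu_{h,f}$, $\mu_h$.
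Every descendant $s$ is the merge of a partition
\begin{equation}\label{indep}
t=y_1u_1+\cdots+y_pu_p,\qquad p=|G_s|\leq|G_t|\leq n,
\end{equation}
with linearly independent parts $u_j$ and positive multiplicities $y_j$.
Indeed, $\mu_h$ replaces a part by a multiple of it, and $\mu_{h,f}$ replaces some $u_i$ by $u_i+u_j$ and possibly removes $u_j$.
Independent parts determine their multiplicities. By Lemma~\ref{tuples}, the number of descendants of $t$ is thus at most
\begin{equation}\label{desc}
T_{\lfloor n\rfloor}(t)\leq2^{n\beta(t)+O(n^2/L)}.
\end{equation}

Call $s\in V$ \emph{exceptional} if $|G_s|>n/L$ and $s$ descends from a vertex $t$ with $\beta(t)>10n/\sqrt L$.
We show that there are $o(|V|)$ exceptional vertices.
For each of them fix such a $t$ and a partition (\ref{indep}).
Let $\rho\leq n/L$ be the number of heavy elements of $t$, and let $x^\circ$ denote $x$ with the heavy coordinates deleted.
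Since $|G_t|\geq p>\rho$, we have $t^\circ\neq0$.

\smallskip\noindent\emph{Step 1.} There is a set $I\subseteq\{1,\ldots,p\}$ with $|I|\leq3n/L+1$ such that $z=\sum_{j\in I}y_ju_j$ satisfies:
\begin{itemize}
\item[(a)] $z(g)\geq t(g)/L$ for every heavy $g$;
\item[(b)] the vectors $z^\circ$ and $u_j^\circ$, $j\notin I$, are linearly independent.
\end{itemize}
To find it, minimize $\sum\lambda_j$ over $\lambda\in[0,1]^p$ subject to the $\rho$ equations
$\sum_j\lambda_jy_ju_j(g)=t(g)/L$, $g$ heavy.
The constant vector $1/L$ is feasible, so an optimal extreme point has at most $p/L$ entries equal to $1$.
It has at most $\rho$ fractional entries. Its support $I$ satisfies (a), and so does any larger set.

Deleting $\rho$ coordinates lowers rank by at most $\rho$.
After at most $\rho$ more indices are moved into $I$, the vectors $u_j^\circ$, $j\notin I$, are independent.
After at most one more is moved, they are independent together with $t^\circ$.
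This is (b), because $z^\circ=t^\circ-\sum_{j\notin I}y_ju_j^\circ$.

\smallskip\noindent\emph{Step 2.} We build many vertices from $s$.
Let $X$ be the set of integer vectors $v$ supported on the heavy elements, with $0\leq v(g)\leq t(g)/(nL)$. For large $D$,
$$
|X|\geq2^{\beta(t)}L^{-\rho}\geq2^{5n/\sqrt L}.
$$
Put $l=\lfloor2n/\sqrt L\rfloor\leq n$. By Lemma~\ref{good}, at least $|X|^l/2$ tuples $(v_1,\ldots,v_l)\in X^l$ are good.
For such a tuple, $z'=z-v_1-\cdots-v_l$ is non-negative by (a). So
\begin{equation}\label{new}
t=\sum_{j\notin I}y_ju_j+z'+v_1+\cdots+v_l
\end{equation}
is a partition; the vectors $u_j,z',v_i$ in it are distinct and nonzero by (b) and goodness.

In any partition of $t$ using only these vectors, the multiplicities of $z'$ and of the $u_j$ are forced by (b), since $v_i^\circ=0$.
By goodness, (\ref{new}) is then the unique such partition with the fewest parts.
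It is a vertex of $Q(t)$, so its merge $s'$ belongs to $V$ by Theorem~\ref{face}.

\smallskip\noindent\emph{Step 3.} We count the pairs $(s,s')$.
For a fixed $s$, the tuple is determined by the elements $\sigma(v_1),\ldots,\sigma(v_l)$ of $G_{s'}$.
So at most $n^l$ tuples give the same $s'$, and each exceptional $s$ yields at least
$$
\tfrac12|X|^ln^{-l}\geq2^{(10-o(1))n^2/L}
$$
vertices $s'$. On the other hand, $s$ is the restriction of $s'$ to a subset of $G_{s'}$ plus a vector with at most $3n/L+1$ nonzero components.
So each $s'$ arises from at most
$$
2^nD^{2(3n/L+1)}=2^{(6+o(1))n^2/L}
$$
vertices $s$. Hence there are $o(|V|)$ exceptional vertices.

\smallskip
At most $2^{2n^2/L}$ vertices have $|G_s|\leq n/L$, and this too is $o(|V|)$ by Theorem~\ref{primary}.
Every vertex descends from a support vertex.
Thus at least half of all vertices descend from support vertices $t$ with $\beta(t)\leq10n/\sqrt L$,
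and (\ref{desc}) gives the stated inequality. The last assertion follows from $\log|V|\geq cn^2$.
\end{pf}

These results also answer the question in \cite{Shl26} on the growth of the number of support vertices of $P_N$.

\begin{CC}
Let $v(N)$ and $s(N)$ be the numbers of vertices and of support vertices of $P_N$.
Then $s(N)=\exp(\Theta(\ln^2N))$ and $\ln s(N)\sim\ln v(N)$.
\end{CC}

\begin{pf}
Identify $P_N$ with the face $F(Ne_1)$ of $P(\Z_{N+1},N)$.
The vertices in Theorem~\ref{save} lie in this face and have no predecessor under $\mu_{h,f}$ or $\mu_h$, which gives the lower bound.
The upper bound is that of \cite{Shl26}; it also follows from Theorem~\ref{primary}.
The face contains all merges of its vertices, so the proof of Theorem~\ref{support} applies to its vertex set,
with Theorem~\ref{save} supplying the lower bound on the number of vertices.
\end{pf}

\section{Conclusion}

Theorem~\ref{class} identifies all linear operations that preserve vertices regardless of the group,
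and Corollary~\ref{basis} identifies the basis they leave.
Theorems~\ref{face} and~\ref{adj} pass to any corner polyhedron with column set $H\subseteq G^+$:
it is a face of the master polyhedron, and one keeps only the parts $u$ with $\sigma(u)\in H$.

Several questions remain. The classification does not cover operations designed for one particular group or for inputs satisfying extra relations.
Theorem~\ref{save} bounds the difference $|S(G,g_0)|-|R(G,g_0)|$ from below, but we do not know how the ratio of these numbers behaves.
The constant $c$ obtained in Theorem~\ref{primary} is very small, and we do not know whether
$\log|R(G,g_0)|\sim\log|V(G,g_0)|$.

\end{document}
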